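# Positive Decomposition of Fourier Transformable Measures via Spectral Majorants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We settle a question that goes back to Argabright and Gil de Lamadrid (1974): is every Fourier transformable measure a linear combination of positive definite measures? Following the signed-measure approach to indefinite kernels, we turn it into a question about majorants of the spectral measure. The answer is affirmative exactly when the underlying locally compact abelian group is compact or discrete. On $\mathbb R^d$ we characterize the measures that do decompose. Decomposition was known for measures supported in a Meyer set, and we show that it fails on the vertices of a tiling of the line by two intervals. We also answer the companion question for the Lebesgue decomposition: there is a Delone set of finite local complexity whose autocorrelation has no generalized Eberlein decomposition.

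## 1 Introduction

White noise, point processes and quasicrystals have no covariance function. Their correlations are described by positive definite (PD) *measures*, whose Fourier transforms are the power spectrum or the diffraction [2]. Argabright and Gil de Lamadrid [1] developed a Fourier theory that also covers indefinite measures. Their class of *transformable* measures contains every linear combination of PD measures. The converse is the question studied here: *is every transformable measure a linear combination of PD measures?* The strongest result we know is due to Strungaru [13], who proved it for measures supported in a Meyer set and left the general case open.

Our starting point is the treatment of stationary indefinite kernels by Liu, Huang, Chen and Suykens [9]. They move the problem to the Fourier side and split the signed spectral measure into its Jordan parts. Finite total mass then decides whether the kernel is a difference of PD kernels.

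For a transformable measure the spectral mass is usually infinite, and the inverse transforms of the Jordan parts need not be measures. We therefore consider all splittings of the spectral measure, which amounts to considering all majorants of its total variation. Uniformly bounded local mass does not guarantee a usable majorant, because the position of the mass also matters. Our contributions are as follows.

- In Section 3 we determine all groups on which every transformable measure decomposes. On $\mathbb R^d$ we give a necessary and sufficient condition for an individual measure.
- In Section 4 we show that the Meyer condition in [13] cannot be weakened to finite local complexity.
- Also in Section 4, we construct a Delone set of finite local complexity whose absolutely continuous diffraction is not the transform of any measure.

## 2 Preliminaries and Related Works

### 2.1 Transformable measures

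Let $G$ be a locally compact abelian group with dual $\Gamma$, both written additively. Haar measures are normalized so that Plancherel's theorem holds. A *measure* is a complex Radon measure, possibly unbounded. A measure $\rho$ on $\Gamma$ is *translation bounded* if $\sup_\xi|\rho|(\xi+K)<\infty$ for every compact $K$. We write
$$\tilde f(x)=\overline{f(-x)},\qquad \check f(\xi)=\int\xi(x)f(x)\,dx,\qquad \rho_\varphi(\xi)=\int\varphi(\eta-\xi)\,d\rho(\eta).$$
Also $e(t)=e^{2\pi\mathrm it}$ and $\mathbb T=\mathbb R/\mathbb Z$.

**Definition 2.1** ([1]). A measure $\mu$ on $G$ is *PD* if $\mu(f*\tilde f)\ge0$ for all $f\in C_c(G)$. It is *transformable* if there is a measure $\hat\mu$ on $\Gamma$ such that, for all $f\in C_c(G)$,
$$\check f\in L^2(|\hat\mu|)\qquad\text{and}\qquad\mu(f*\tilde f)=\int|\check f|^2\,d\hat\mu .$$
We call $\mu$ *decomposable* if it is a finite linear combination of PD measures.

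**Theorem 2.2** ([1, 3, 10]). *The transform $\hat\mu$ is unique and translation bounded. A measure is PD if and only if it is transformable with $\hat\mu\ge0$.*

For a finite measure $\kappa$ on $G$, the transform has density $\hat\kappa(\xi)=\int\overline{\xi(x)}\,d\kappa(x)$. For a finite measure $\rho$ on $\Gamma$, put $\check\rho(x)=\int\xi(x)\,d\rho(\xi)$. Then $\check\rho\,dx$ has transform $\rho$. On $\mathbb R^d$, polarization and mollification give $\mu(g)=\int\check g\,d\hat\mu$ for all $g\in C_c^\infty$.

We build measures by summation. Part (i) below is a standard amalgam estimate [6].

**Lemma 2.3.** *(i) If $\rho\ge0$ is translation bounded and $L\subset G$ is compact, then $\int|\check f|^2d\rho\le C_{\rho,L}\|f\|_2^2$ for all $f\in C_c(G)$ supported in $L$.*

*(ii) Suppose the $\mu_l$ are transformable, $\sum_l\mu_l$ converges vaguely to a measure $\mu$, and $\sum_l|\hat\mu_l|$ is translation bounded. Then $\mu$ is transformable and $\hat\mu=\sum_l\hat\mu_l$.*

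*Proof.* See Appendix A.

### 2.2 The Eberlein algebra

Let $B(\Gamma)=\{\hat\kappa:\kappa\text{ a finite measure on }G\}$. Its uniform closure $E(\Gamma)$ is the *Eberlein algebra*. It contains $C_0(\Gamma)$ and all uniformly almost periodic functions.

**Definition 2.4.** An *Eberlein measure* is a translation bounded measure $\nu\ge0$ on $\Gamma$ such that $\nu_\varphi\in E(\Gamma)$ for every $\varphi\in C_c(\Gamma)$.

### 2.3 Point sets and diffraction

A set $\Lambda\subset\mathbb R^d$ is *Delone* if it is uniformly discrete and relatively dense. A Delone set has *finite local complexity* (FLC) if $\Lambda-\Lambda$ is locally finite. It is a *Meyer set* if $\Lambda-\Lambda$ is uniformly discrete. The vertices of a tiling of $\mathbb R$ by intervals of finitely many lengths form an FLC Delone set.

The *autocorrelation* of a Delone set $\Lambda\subset\mathbb R$ is the vague limit
$$\gamma=\lim_{R\to\infty}\frac1{2R}\sum_{x,y\in\Lambda\cap[-R,R]}\delta_{x-y},$$
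when it exists. It is PD. A *generalized Eberlein decomposition* writes $\gamma$ as a sum of three transformable measures whose transforms are the pure point, absolutely continuous and singular continuous parts of $\hat\gamma$.

### 2.4 Related works

A continuous function is a combination of continuous PD functions exactly when it is the inverse transform of a finite measure. This consequence of the theorems of Bochner and Jordan is the criterion used in [9]. For unbounded measures, Strungaru [13] proved that a transformable measure with Meyer set support is decomposable, with parts again of Meyer set support. He also showed that its transform is norm almost periodic.

For the Lebesgue decomposition, the pure point part of a diffraction measure is always the transform of a measure. This comes from Eberlein's decomposition [5] and its extension to measures [7, 10]. The other two parts were treated in [13] under the Meyer condition. Spindeler and Strungaru [12] obtained all three parts in general on $\mathbb R^d$, but as tempered distributions of order at most $2d$. To our knowledge, it was open whether these distributions are always measures.

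Our constructions use three classical tools: Rudin–Shapiro measures, the unboundedness of the Riesz projection on $L^1$ (see [8] for both), and Lindsey's discrepancy bound for the inner product (see [4]).

## 3 Main Results

### 3.1 Answer to the open question

The first step adapts the reduction of [9]. Every way of writing a signed measure as a difference of positive measures dominates its Jordan decomposition, and this gives the following equivalence.

**Lemma 3.1.** *A transformable measure $\mu$ is decomposable if and only if $|\hat\mu|\le\hat\gamma$ for some PD measure $\gamma$.*

*Proof.* See Appendix A.

**Theorem 3.2.** *Let $G$ be a locally compact abelian group.*

*(i)* **Classification:** *Every transformable measure on $G$ is decomposable if and only if $G$ is compact or discrete. On every other group there is a counterexample $k(x)\,dx$ with $k$ positive and uniformly almost periodic.*

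*(ii)* **Criterion:** *If $\mu$ is decomposable, then $|\hat\mu|\le\nu$ for some Eberlein measure $\nu$. For transformable measures on $\mathbb R^d$ the converse also holds.*

*Proof.* Part (ii) is proved in Appendix B and part (i) in Appendix D.

A translation bounded measure $\rho$ on $\mathbb R^d$ is *norm almost periodic* if, for each $\varepsilon>0$, the set of $t$ with $\sup_\xi|\rho-\delta_t*\rho|(\xi+[0,1]^d)\le\varepsilon$ is relatively dense.

**Corollary 3.3.** *Let $\mu$ be transformable on $\mathbb R^d$ with $\hat\mu=\rho_1+\rho_2+\rho_3$. Suppose that $\rho_1$ has a bounded density, that $|\rho_2|(\xi+[0,1]^d)\to0$ as $|\xi|\to\infty$, and that $\rho_3$ is norm almost periodic. Then $\mu$ is decomposable.*

*Proof.* See Appendix B.

**Remark.** The term $\rho_2$ covers all spectral measures of finite mass, the case considered in [9]. The term $\rho_3$ covers all measures on $\mathbb R^d$ with Meyer set support, although the corollary does not give the information on supports found in [13].

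### 3.2 Spectral measures with no majorant

The counterexamples to decomposability share one mechanism. We divide a window into $p$ slots. In each of many translates of the window we place unit mass in a single slot, chosen by an inner product. An Eberlein measure cannot follow this choice, so on average it must charge all $p$ slots.

Suppose $\Gamma$ is not discrete, and fix a nonempty, relatively compact open set $V\subset\Gamma$. Then $V$ is infinite. For each prime $p$ we can therefore fix disjoint compact sets $J_{p,i}\subset V$, $i\in\mathbb F_p$, with nonempty interiors.

A *$(p,n)$-array* consists of points $s_a,t_b\in\Gamma$ indexed by $a,b\in\mathbb F_p^n$. Its *cells* are the sets
$$s_a+t_b+J_{p,\,a\cdot b}.$$

**Proposition 3.4.** *Let $\rho\ge0$ be a measure on $\Gamma$. Suppose that for every prime $p$ and every $n\ge1$ there is a $(p,n)$-array all of whose cells have $\rho$-mass at least $1$. Then no Eberlein measure dominates $\rho$.*

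*Proof.* See Appendix C.

## 4 Examples

We now turn to point sets. Both conclusions of [13] discussed above fail when the Meyer condition is replaced by FLC.

**Weighted combs on a tiling with two tiles.** Consider tilings of $\mathbb R$ by intervals of lengths $1$ and $\alpha$. If $\alpha$ is rational, the vertices lie in a translate of a lattice, and every transformable measure on them is decomposable by [13]. No other $\alpha$ has this property.

**Theorem 4.1.** *For every irrational $\alpha>0$ there are a tiling of $\mathbb R$ by intervals of lengths $1$ and $\alpha$, with vertex set $\Lambda$, and bounded real weights $c_x$ such that $\sum_{x\in\Lambda}c_x\delta_x$ is transformable but not decomposable.*

*Proof.* See Appendix E.

The difficulty is that the natural exponential sums realizing the arrays have densely clustered frequencies. We separate the frequencies by multiplying the terms by polynomials that have disjoint spectra but are almost equal in $L^1$.

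**Autocorrelation of a tiling with three tiles.** The next example has no weights.

**Theorem 4.2.** *For every irrational $\beta\in(0,1/2)$ there is a tiling of $\mathbb R$ by intervals of lengths $1-\beta$, $1$ and $1+\beta$ whose vertex set has an autocorrelation $\gamma$ such that $(\hat\gamma)_{\rm ac}$ is not the transform of any measure. In particular, $\gamma$ has no generalized Eberlein decomposition.*

*Proof.* See Appendix F.

**Remark.** Thus the distributions in [12] cannot be replaced by measures. Our tiling is generic for a non-ergodic invariant measure, and we make no claim about uniquely ergodic tilings.

## 5 Conclusion

Positive decomposition of a transformable measure is a majorization problem for the total variation of its spectral measure. This problem is always solvable on compact and on discrete groups, and on no others. On $\mathbb R^d$ it is solvable exactly when an Eberlein majorant exists. Finite local complexity guarantees neither positive decomposition nor the generalized Eberlein decomposition. Our examples leave open whether the latter can fail for a uniquely ergodic FLC Delone set.

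## Appendix

- Appendix A proves the two basic lemmas.
- Appendices B–D prove the criterion, the obstruction and the classification.
- Appendices E and F construct the two tilings.

## A Proofs of Lemmas 2.3 and 3.1

**Lemma 2.3.** Choose a probability density $\varphi\in C_c(\Gamma)$ supported so close to $0$ that $u(x)=\int\overline{\theta(x)}\varphi(\theta)\,d\theta$ satisfies $|u|\ge1/2$ on $L$. Then $f=gu$ with $g\in C_c(G)$ and $|g|\le2|f|$. Hence $\check f=\check g*\varphi$, and Jensen's inequality gives $|\check f|^2\le|\check g|^2*\varphi$. Therefore
$$\int|\check f|^2d\rho\le\int|\check g(\theta)|^2\rho_\varphi(\theta)\,d\theta\le4\|\rho_\varphi\|_\infty\|f\|_2^2 .$$
This proves (i). For (ii), sum the identities $\mu_l(f*\tilde f)=\int|\check f|^2d\hat\mu_l$. The right side converges absolutely, by (i) applied to $\sum_l|\hat\mu_l|$. ∎

**Lemma 3.1.** If $\mu=\sum_jc_j\gamma_j$ with each $\gamma_j$ PD, take $\gamma=\sum_j|c_j|\gamma_j$.

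Conversely, let $|\hat\mu|\le\hat\gamma$. Define $\tilde\mu(g)=\overline{\mu(\tilde g)}$. Since $f*\tilde f$ is fixed by $g\mapsto\tilde g$, the measure $\tilde\mu$ has transform $\overline{\hat\mu}$. So $\mu_1=(\mu+\tilde\mu)/2$ and $\mu_2=(\mu-\tilde\mu)/(2\mathrm i)$ have real transforms lying between $-\hat\gamma$ and $\hat\gamma$. The measures $\gamma+\mu_j$ are thus PD, and
$$\mu=(\gamma+\mu_1)+\mathrm i(\gamma+\mu_2)-(1+\mathrm i)\gamma .\qquad∎$$

## B Proofs of Theorem 3.2(ii) and Corollary 3.3

**Necessity.** By Lemma 3.1, it suffices to show that $\nu=\hat\gamma$ is an Eberlein measure whenever $\gamma$ is PD. It is positive and translation bounded by Theorem 2.2.

Let $f\in C_c(G)$ and $w=|\check f|^2$. Applying Definition 2.1 to $\bar\xi f$ gives
$$\nu_w(\xi)=\int\overline{\xi(x)}\,(f*\tilde f)(x)\,d\gamma(x).\tag{B.1}$$
Thus $\nu_w\in B(\Gamma)$. For $\varphi\in C_c(\Gamma)$, Fubini's theorem gives
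$$\int w(\theta)\,\nu_\varphi(\xi+\theta)\,d\theta=\int\varphi(\theta)\,\nu_w(\xi+\theta)\,d\theta .\tag{B.2}$$
The right side, as a function of $\xi$, lies in $B(\Gamma)$.

The functions $\check f$ are dense in $L^2(\Gamma)$. So $w$ can be taken arbitrarily close in $L^1$ to a probability density supported in any given neighbourhood of $0$. Since $\nu_\varphi$ is bounded and uniformly continuous, the left side of (B.2) then approximates $\nu_\varphi$ uniformly. Hence $\nu_\varphi\in E(\Gamma)$.

**Sufficiency on $\mathbb R^d$.** Let $\nu$ be an Eberlein measure. By Lemma 3.1, it suffices to find a PD measure $\gamma$ with $\hat\gamma\ge\nu$. Truncation and translation boundedness show that $\nu*\varphi\in E(\mathbb R^d)$ for every Schwartz function $\varphi$.

Fix a real even $h\in C_c^\infty$ that equals $1$ for $|x|\le1$ and vanishes for $|x|\ge2$. Put $h_j(x)=h(2^{-j}x)$ for $j\in\mathbb Z$, so that $\|\hat h_j\|_1=\|\hat h\|_1$. Define
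$$v_0=\nu*\hat h_0,\qquad v_j=\nu*(\hat h_j-\hat h_{j-1})\quad(j\ge1).$$
These are real functions in $E(\mathbb R^d)$. Choose finite measures $\kappa_j'$ with real transforms such that
$$\|\widehat{\kappa_j'}-v_j\|_\infty\le2^{-j-1}/(1+\|\hat h\|_1).$$

Set $\kappa_0=\kappa_0'$ and $\kappa_j=(1-h_{j-2})\kappa_j'$ for $j\ge1$. For $j\ge1$ we have $h_{j-2}(h_j-h_{j-1})=0$, so $\hat h_{j-2}*v_j=0$ and
$$\hat\kappa_j-v_j=(\delta_0-\hat h_{j-2})*(\widehat{\kappa_j'}-v_j).$$
Consequently $r=\sum_{j\ge0}(\hat\kappa_j-v_j)$ converges uniformly, is real, and satisfies $|r|\le1$.

For $j\ge1$ the measure $\kappa_j$ vanishes on $\{|x|<2^{j-2}\}$. Hence $\gamma=\delta_0+\sum_j\kappa_j$ is a Radon measure. For $g\in C_c^\infty$ and all large $J$,
$$\sum_{j\le J}\int\check g\,v_j\,d\xi=\int(gh_J)^\vee\,d\nu=\int\check g\,d\nu .$$
It follows that
$$\gamma(g)=\int\check g\,d\nu',\qquad\text{where }\nu'=\nu+(1+r)\,d\xi\ge\nu .$$
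Take $g=f*\tilde f$ with $f$ smooth, and pass to $f\in C_c$ by mollification and Lemma 2.3(i). This shows that $\gamma$ is PD with $\hat\gamma=\nu'$. ∎

**Corollary 3.3.** We have $|\hat\mu|\le C\,d\xi+|\rho_2|+|\rho_3|$. For $\varphi\in C_c$, the function $|\rho_2|_\varphi$ lies in $C_0$. The inequality
$$\big||\rho_3|-\delta_t*|\rho_3|\big|\le|\rho_3-\delta_t*\rho_3|$$
shows that $|\rho_3|_\varphi$ is uniformly almost periodic. So the majorant is an Eberlein measure. ∎

## C Proof of Proposition 3.4

Suppose $\nu\ge\rho$ is an Eberlein measure, and put $M=\sup_\xi\nu(\xi+V)<\infty$. Fix a prime $p$. Choose $\psi_i\in C_c(\Gamma)$ with $\psi_i\ge\mathbf 1_{J_{p,i}}$ and $\sum_i\psi_i\le\mathbf 1_V$. The functions $F_i=\nu_{\psi_i}\in E(\Gamma)$ do not depend on $n$. For the given $(p,n)$-array they satisfy
$$\sum_iF_i\le M,\qquad F_{a\cdot b}(s_a+t_b)\ge1 .\tag{C.1}$$

With $a,b$ independent and uniform in $\mathbb F_p^n$, define
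$$L_{n,i}(F)=\mathbb E\Big[\big(\mathbf 1_{a\cdot b=i}-\tfrac1p\big)F(s_a+t_b)\Big].$$
We have
$$\mathbf 1_{a\cdot b=i}-\frac1p=\frac1p\sum_{c\in\mathbb F_p\setminus\{0\}}e\big(c(a\cdot b-i)/p\big).$$
For $c\ne0$, the matrix $\big(e(c\,a\cdot b/p)\big)_{a,b}$ has orthogonal rows and operator norm $p^{n/2}$.

If $F(\xi)=\overline{\xi(x)}$, then $F(s_a+t_b)=\overline{s_a(x)}\,\overline{t_b(x)}$, and each factor is a vector of norm $p^{n/2}$. Thus $|L_{n,i}(F)|\le p^{-n/2}$. Integrating in $x$ gives
$$|L_{n,i}(\hat\kappa)|\le p^{-n/2}\|\kappa\|$$
for every finite measure $\kappa$. Since also $|L_{n,i}(F)|\le\|F\|_\infty$, we obtain $L_{n,i}(F)\to0$ as $n\to\infty$ for every $F\in E(\Gamma)$.

By (C.1),
$$1\le\sum_i\mathbb E\big[\mathbf 1_{a\cdot b=i}F_i(s_a+t_b)\big]\le\frac Mp+\sum_iL_{n,i}(F_i).$$
Letting $n\to\infty$ yields $M\ge p$. This cannot hold for all primes. ∎

## D Proof of Theorem 3.2(i)

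**The positive cases.** These are elementary. If $G$ is compact, then $\Gamma$ is discrete, and translation boundedness gives $|\hat\mu|\le C\,d\xi=\widehat{C\delta_0}$. If $G$ is discrete, then $|\hat\mu|$ is finite, so it is the transform of a PD function. Lemma 3.1 applies in both cases.

Now let $G$ be neither compact nor discrete. The same is then true of $\Gamma$.

**Step 1: signed measures with small transform.** For every nonempty open $U\subset\Gamma$ and every $\varepsilon>0$, we find a finitely supported signed measure $\rho$ in $U$ with $\|\rho\|=1$ and $\|\check\rho\|_\infty\le\varepsilon$.

We use the Rudin–Shapiro recursion. Start with $P_0=Q_0=\delta_u$ for some $u\in U$. If $P_m$ and $Q_m$ have common finite support $S\subset U$, choose $\theta\notin S-S$ with $S+\theta\subset U$. This is possible because $\Gamma$ is not discrete. Put
$$P_{m+1}=P_m+\delta_\theta*Q_m,\qquad Q_{m+1}=P_m-\delta_\theta*Q_m .$$
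Then $\|P_m\|=2^m$ and $|\check P_m|^2+|\check Q_m|^2=2^{m+1}$. Take $\rho=2^{-m}P_m$ with $m$ large.

**Step 2: placing the arrays.** Choose one $(p,n)$-array for each pair $(p,n)$ so that the windows $s_a+t_b+V$, over all arrays, are pairwise disjoint. To do so, treat the arrays in turn. First choose the $s_a$ with pairwise differences outside $V-V$, and then choose the $t_b$ one at a time. Each choice must avoid only a relatively compact set, and $\Gamma$ is not compact.

**Step 3: summation.** Enumerate all cells as $C_1,C_2,\dots$. By Step 1, choose a finitely supported $\rho_l$ in $C_l$ with $\|\rho_l\|=1$ and $\|\check\rho_l\|_\infty\le2^{-l}$. Then $k_0=\sum_l\check\rho_l$ is uniformly almost periodic.

For compact $K$, the windows that meet $\xi+K$ are disjoint and lie in $\xi+K-V+V$. Comparing Haar measures bounds their number independently of $\xi$. So $\sum_l|\rho_l|$ is translation bounded.

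By Lemma 2.3, $\mu=k_0\,dx$ is transformable with $\hat\mu=\sum_l\rho_l$. Every cell has $|\hat\mu|$-mass $1$. Proposition 3.4 and Theorem 3.2(ii) show that $\mu$ is not decomposable.

Complex conjugation preserves transformability, so one of $\operatorname{Re}\mu$ and $\operatorname{Im}\mu$ is also a counterexample. Adding a large multiple of the PD measure $dx$ makes its density positive. ∎

## E Proof of Theorem 4.1

### E.1 Separating frequencies

**Lemma E.1.** *For all $m\ge1$ and $\eta>0$ there are trigonometric polynomials $f_1,\dots,f_m$ on $\mathbb T$, with pairwise disjoint spectra in $\mathbb Z\setminus\{0\}$, such that $\|f_1\|_1=1$ and $\|f_s-f_1\|_1\le\eta$ for all $s$.*

*Proof.* The projection $g\mapsto g_+$ onto positive frequencies is unbounded on $L^1(\mathbb T)$. So for each $\delta>0$ there is a trigonometric polynomial $g$ of mean zero with $\|g_+\|_1=1$ and $\|g\|_1\le\delta$. Put $v_+=g_+$ and $v_-=g_+-g$. Their spectra are positive and negative respectively, and $\|v_+-v_-\|_1\le\delta$.

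Take $r\ge1$ with $2^r\ge m$. The $2^r$ products $v_\pm\otimes\dots\otimes v_\pm$ on $\mathbb T^r$ have spectra in distinct open orthants. Each is within $(1+\delta)^r-1$ of $v_+^{\otimes r}$ in $L^1$.

Restrict these products to the curve $t\mapsto(t,Bt,\dots,B^{r-1}t)$ for a large integer $B$. The induced map on frequencies is injective on the union of the spectra and $\{0\}$. As $B\to\infty$, the average of a continuous function along the curve tends to its integral over $\mathbb T^r$, because this holds for characters. So the $L^1$ norms and distances converge. Choose $\delta$ small, then $B$ large, and normalize. ∎

Let $\mathcal C=\{a+b\alpha:a,b\in\mathbb Z_{\ge0}\}$. Call $S\subset\mathbb Z+\alpha\mathbb Z$ a *chain* if $S-S\subset\mathcal C\cup(-\mathcal C)$. A chain is uniformly discrete, and each gap between consecutive points can be filled with intervals of lengths $1$ and $\alpha$. Thus every chain lies in the vertex set of a tiling of the required kind.

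Let $\mathcal A$ be the uniform closure of the exponential sums on $\mathbb R$ with frequencies in $\mathbb Z+\alpha\mathbb Z$.

**Lemma E.2.** *Let $h\in\mathcal A$ be nonnegative, let $S$ be a finite chain, and let $\varepsilon>0$. There is a finite sum $Q(\xi)=\sum_{x\in S'}c_xe(x\xi)$ such that $S'\cap S=\emptyset$, the set $S\cup S'$ is a chain, and*
$$\Big|\int_I|Q|-\int_Ih\Big|\le\varepsilon\qquad\text{for every interval }I\text{ of length at most }1.$$

*Proof.* Choose $P(\xi)=\sum_{s=1}^mw_se(x_s\xi)$ with $x_s\in\mathbb Z+\alpha\mathbb Z$ and $\|P-h\|_\infty\le\varepsilon/8$. Take $f_1,\dots,f_m$ from Lemma E.1 with $\eta\sum_s|w_s|\le\varepsilon/8$. For $N=q(1+\alpha)$, with $q$ a large integer, set
$$Q(\xi)=\sum_sw_s\,e(x_s\xi)\,f_s(N\xi).$$

For a $1$-periodic function $u$ and $N\ge1$ we have $\int_I|u(N\xi)|\,d\xi\le2\|u\|_1$. Hence
$$\int_I|Q(\xi)-h(\xi)f_1(N\xi)|\,d\xi\le2\eta\sum_s|w_s|+2\|P-h\|_\infty\le\varepsilon/2 .$$
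The function $h$ is bounded and uniformly continuous, and $|f_1|-1$ has mean zero. Cutting $I$ into periods of length $1/N$ shows that
$$\int_Ih(\xi)\big(|f_1(N\xi)|-1\big)\,d\xi\to0\qquad(q\to\infty),$$
uniformly in $I$. This proves the estimate for large $q$.

The frequencies of $Q$ have the form $x_s+Nk$ with $k$ in the spectrum of $f_s$. Here $k\ne0$, and $k$ determines $s$. So the difference of two distinct frequencies, or of a frequency and a point of $S$, equals $q(1+\alpha)k'+z$. In this expression $k'$ is a nonzero integer, and $z$ lies in a finite subset of $\mathbb Z+\alpha\mathbb Z$ independent of $q$. For large $q$ all these differences are nonzero and lie in $\pm\mathcal C$. ∎

### E.2 The construction

Take $V=(0,1)$, and let the $J_{p,i}$ be closed intervals. Choose continuous functions $u_{p,i}\ge0$ supported in $J_{p,i}$ with integral $2$. Enumerate the pairs $(p,n)$ by $l=1,2,\dots$, and fix disjoint nonempty open arcs $A_l\subset\mathbb T$.

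For the $l$-th pair, choose a $(p,n)$-array of integers such that the sums $s_a+t_b$ are distinct and $\alpha(s_a+t_b)\in A_l$ modulo $1$. For instance, take distinct $s_a$ with $\alpha s_a$ near the centre of $A_l$, and widely spaced $t_b$ with $\alpha t_b$ near $0$.

The points $\alpha(s_a+t_b)\in\mathbb T$ are distinct. So there are continuous functions $g_{l,i}:\mathbb T\to[0,1]$, $i\in\mathbb F_p$, with disjoint supports in $A_l$, such that $g_{l,a\cdot b}(\alpha(s_a+t_b))=1$. Define
$$h_l(\xi)=\sum_{i\in\mathbb F_p}\sum_{m\in\mathbb Z}g_{l,i}(\alpha m)\,u_{p,i}(\xi-m).$$
Then $h_l\in\mathcal A$. Indeed, each $g_{l,i}$ is a uniform limit of trigonometric polynomials, and $\sum_me(k\alpha m)u_{p,i}(\xi-m)$ equals $e(k\alpha\xi)$ times a continuous $1$-periodic function.

On each interval $[m,m+1]$ at most one pair $(l,i)$ contributes. Hence $\sum_l\int_m^{m+1}h_l\le2$. On a cell of the $l$-th array, $h_l$ has integral $2$ and all other $h_{l'}$ vanish.

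Apply Lemma E.2 successively to the $h_l$, with $\varepsilon=2^{-l}$ and $S$ the set of frequencies already used. We obtain sums $Q_l(\xi)=\sum_{x\in S_l}c_xe(x\xi)$, where the $S_l$ are disjoint and their union is a chain. Moreover,
$$\sum_l\int_m^{m+1}|Q_l|\le3\qquad(m\in\mathbb Z).$$
In particular $|c_x|\le3$, since $c_x$ is the mean value of $Q_l(\xi)e(-x\xi)$.

Let $\mu=\sum_l\sum_{x\in S_l}c_x\delta_{-x}$. It is supported in a chain. By Lemma 2.3 it is transformable, and $\hat\mu$ has density $\sum_lQ_l$. For a cell $C$ of the $l$-th array,
$$|\hat\mu|(C)\ge\int_C|Q_l|-\sum_{l'\ne l}\int_C|Q_{l'}|\ge2-\sum_{l'\ge1}2^{-l'}=1 .$$
By Proposition 3.4 and Theorem 3.2(ii), $\mu$ is not decomposable. Its real or imaginary part is the required measure. ∎

## F Proof of Theorem 4.2

### F.1 From processes to tilings

Call a stationary integer-valued process $Y=(Y_n)_{n\in\mathbb Z}$ *admissible* if its increments lie in $\{-1,0,1\}$ and have mean zero. Put
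$$\gamma_Y=\sum_{n\in\mathbb Z}\operatorname{Law}\big(n+\beta(Y_n-Y_0)\big).$$
Countable mixtures of admissible processes are admissible, and $\gamma_Y$ is affine in the law of $Y$.

**Lemma F.1.** *Each $\gamma_Y$ is the autocorrelation of the vertex set of a tiling with lengths $1-\beta$, $1$, $1+\beta$. For every $g\in C_c^\infty(\mathbb R)$ there is a constant $C(g)$, independent of $Y$, with $\int|\check g|\,d\hat\gamma_Y\le C(g)$.*

*Proof.* Every invariant probability measure on a full shift over a finite alphabet has a generic point, that is, a sequence whose block frequencies converge to the probabilities of the blocks [11]. Apply this to the law of the increments and to its time reversal, and join the two one-sided sequences. We get $w\in\{-1,0,1\}^{\mathbb Z}$ that is generic in both directions.

Set $x_0=0$ and $x_{m+1}=x_m+1+\beta w_m$. Then $x_m/m\to1$ as $|m|\to\infty$. For $g\in C_c(\mathbb R)$, the sum $\sum_ng(x_{m+n}-x_m)$ is a fixed function of finitely many coordinates of the $m$-th shift of $w$. Its average over $\{m:|x_m|\le R\}$ therefore tends to $\gamma_Y(g)$. Requiring also $|x_{m+n}|\le R$ changes only $O(1)$ terms. So $\gamma_Y$ is the autocorrelation of $\{x_m\}$, and it is PD.

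On $(-1/2,1/2)$ we have $\gamma_Y=\delta_0$. Fix $f\in C_c((-1/4,1/4))$ with $|\check f|\ge1$ near $0$. By (B.1),
$$\int|\check f(\eta-\xi)|^2\,d\hat\gamma_Y(\eta)=\|f\|_2^2\qquad\text{for all }\xi .$$
Thus the measures $\hat\gamma_Y$ are translation bounded uniformly in $Y$. The second claim follows from the rapid decay of $\check g$. ∎

### F.2 Random frequencies

Let $X_r=(\mathbb Z\setminus\{0\})^r$.

**Lemma F.2.** *For each $r\ge1$ there is a random vector $\omega\in[0,1]^r$ such that the law of $\chi\cdot\omega$ is absolutely continuous for $\chi\in X_r$ and singular for $\chi\in\mathbb Z^r\setminus X_r$.*

*Proof.* Put $a_j=10^j$ and $b_j=5a_{j+1}$ for $j\ge1$. Let the $\zeta_j$ be independent and uniform on $2^{-b_j}\mathbb Z\cap[0,2^{-a_j})$. Define $\omega_i=\sum_{j\equiv i\ (\mathrm{mod}\ r)}\zeta_j$. Summing a geometric series gives
$$|\mathbb E\,e(t\zeta_j)|\le2^{a_j}/|t|\qquad(0<|t|\le2^{b_j-1}).$$

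Let $\chi\in X_r$. For large $|t|$, choose $j$ with $2^{4a_j}\le|t|<2^{4a_{j+1}}$, and let $i\equiv j\pmod r$. Then $|t|\le|\chi_it|\le2^{b_j-1}$, so
$$|\mathbb E\,e(t\,\chi\cdot\omega)|\le|\mathbb E\,e(t\chi_i\zeta_j)|\le|t|^{-3/4}.$$
The characteristic function lies in $L^2$, so the law is absolutely continuous.

Now suppose $\chi_i=0$, and let $j\equiv i\pmod r$ with $j\ge2$. The variable $\zeta_j$ does not appear in $\chi\cdot\omega$. So this bounded variable lies within $O_\chi(2^{-a_{j+1}})$ of the grid $2^{-b_{j-1}}\mathbb Z$. Its law is carried by a set of Lebesgue measure
$$O_\chi(2^{b_{j-1}-a_{j+1}})=O_\chi(2^{-5a_j}).$$
Letting $j\to\infty$ shows that the law is singular. ∎

### F.3 Absolutely continuous parts of large variation

**Lemma F.3.** *For each $M$ there are an admissible $Y$ and a transformable measure $\lambda$ with $\hat\lambda=(\hat\gamma_Y)_{\rm ac}$ and $|\lambda|((-1,1))>M$.*

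*Proof.* For a bounded measurable $F:\mathbb T^r\to\mathbb Z$, let $c_y(\chi)$ be the Fourier coefficients of $\mathbf 1_{F=y}$. Define
$$D_F(k)=\sum_{y-z=k}\ \sum_{\chi\in X_r}c_y(\chi)\overline{c_z(\chi)}\qquad(k\in\mathbb Z).$$
Then $\sum_kD_F(k)e(tk)$ is the sum over $\chi\in X_r$ of the squared moduli of the Fourier coefficients of $e(tF)$.

*Choice of $F$.* Let $F_*(\phi)=\sum_{i=1}^r5^{i-1}\lfloor3\phi_i\rfloor$ for $\phi\in[0,1)^r$. The function $e(tF_*)$ is a tensor product, so
$$\sum_kD_{F_*}(k)e(tk)=\prod_{i=1}^rq(5^{i-1}t),\qquad q(t)=1-\Big|\frac{1+e(t)+e(2t)}3\Big|^2 .$$
The coefficients of $q$ at $-2,\dots,2$ are $-\frac19,-\frac29,\frac23,-\frac29,-\frac19$. Expansions in base $5$ with digits $-2,\dots,2$ are unique. Hence
$$\sum_k|D_{F_*}(k)|=(4/3)^r .$$

Fix $r$ with $(4/3)^r>M$. Choose a continuous $F_0:\mathbb T^r\to[0,5^r]$ that equals $F_*$ outside a set of small measure, and put $F=\lfloor F_0\rfloor$. The numbers $D_F(k)$ depend continuously on the finitely many indicators $\mathbf 1_{F=y}\in L^2$. So we can ensure $\sum_k|D_F(k)|>M$.

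*The process.* Let $\omega$ be as in Lemma F.2, and let $\phi$ be uniform on $\mathbb T^r$ and independent of $\omega$. Put
$$Y_n=F(\phi+n\varepsilon\omega).$$
This process is bounded and stationary. By uniform continuity of $F_0$, it is admissible for small $\varepsilon>0$. Parseval's identity gives
$$\mathbb P(Y_n=y,\,Y_0=z)=\sum_{\chi\in\mathbb Z^r}c_y(\chi)\overline{c_z(\chi)}\ \mathbb E\,e(n\varepsilon\chi\cdot\omega).$$
Therefore $\gamma_Y=\sum_\chi\gamma_\chi$, where
$$\gamma_\chi=m_\chi*\tilde m_\chi*\sum_n\mathbb E\,e(n\varepsilon\chi\cdot\omega)\,\delta_n,\qquad m_\chi=\sum_yc_y(\chi)\,\delta_{\beta y}.$$

Let $\sigma_\chi$ be the law of $\varepsilon\chi\cdot\omega$. By Poisson summation,
$$\hat\gamma_\chi=|\hat m_\chi|^2\sum_{n\in\mathbb Z}\delta_n*\sigma_\chi .$$
This measure is absolutely continuous for $\chi\in X_r$ and singular otherwise. Since $\sum_\chi\|m_\chi\|^2<\infty$, Lemma 2.3 applies to every subsum of $\sum_\chi\gamma_\chi$. Hence $\lambda=\sum_{\chi\in X_r}\gamma_\chi$ has transform $(\hat\gamma_Y)_{\rm ac}$.

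*The variation.* Since $\beta$ is irrational, the points $n+\beta k$ are distinct, and
$$\lambda(\{n+\beta k\})=\sum_{y-z=k}\ \sum_{\chi\in X_r}c_y(\chi)\overline{c_z(\chi)}\ \mathbb E\,e(n\varepsilon\chi\cdot\omega).$$
For fixed $n$ and $k$ this tends to $D_F(k)$ as $\varepsilon\to0$, by dominated convergence. For each of the finitely many $k$ with $D_F(k)\ne0$, choose $n$ with $|n+\beta k|<1$. It follows that $|\lambda|((-1,1))>M$ for small $\varepsilon$. ∎

### F.4 Completion of the proof

We choose inductively weights $p_j>0$, pairs $(Y^{(j)},\lambda_j)$ from Lemma F.3, and functions $g_j\in C_c^\infty((-1,1))$ with $\|g_j\|_\infty\le1$. At step $j\ge1$, first choose
$$p_j\le\frac{2^{-j}}{1+\sum_{i<j}C(g_i)} .$$
Then use Lemma F.3 to choose the pair and $g_j$ so that
$$p_j|\lambda_j(g_j)|\ge j+\sum_{i<j}p_i\,|\lambda_i|((-1,1)).$$

Let $Y$ equal $Y^{(j)}$ with probability $p_j$, and equal the zero process with the remaining probability. The zero process has pure point diffraction. By Lemmas F.1 and 2.3, $\gamma=\gamma_Y$ is the autocorrelation of a tiling of the required kind, and
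$$(\hat\gamma)_{\rm ac}=\sum_ip_i\hat\lambda_i .$$

Suppose this were the transform of a measure $\lambda$. Then $\lambda(g_j)=\sum_ip_i\lambda_i(g_j)$. Since $0\le\hat\lambda_i\le\hat\gamma_{Y^{(i)}}$, Lemma F.1 gives $|\lambda_i(g_j)|\le C(g_j)$. So the terms with $i>j$ contribute at most $1$ in modulus. Thus
$$|\lambda|((-1,1))\ge|\lambda(g_j)|\ge j-1\qquad\text{for every }j .$$
This contradicts the local finiteness of $\lambda$. ∎
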